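# COMPLETE MEMORY FOR SEQUENTIAL CONSENSUS: AN EXACT ERROR EXPONENT AND A CRITICAL CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Consensus Policy Optimization (SCPO) samples answers to a prompt until one of them has posterior probability γ of being the mode. To avoid optional-stopping bias, it carries only a fixed prefix of each visit into the next prior. We ask what happens if it carries the whole stopped sample, discounted by a factor μ. With prefix memory and no rollout cap, the worst-case long-run error is at least 1/2 for every γ. With complete memory, we prove that it equals $(1-\gamma)^{\chi(\mu)+o(1)}$ as γ → 1. The exponent has an exact variational formula, does not depend on the number of answers, and always exceeds one. At SCPO's value μ = 1/2, it lies between 4.6 and 5.2. The guarantee takes effect after a number of visits logarithmic in the inverse gap. For two answers, we also find the exact confidence above which memory resolves near ties this quickly. It is about 0.848 at μ = 1/2.

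## 1 INTRODUCTION

Test-time reinforcement learning trains a language model on its own majority answers (Zuo et al., 2025). SCPO (Anonymous, 2027) makes these votes cheaper by stopping each one when a Dirichlet posterior is confident about the mode, and by building the prior from earlier visits to the same prompt.

However, posterior confidence does not control frequentist error. Near a tie, noise reaches any fixed threshold before the gap becomes visible. Accordingly, SCPO's mode-correctness bounds depend on the gap. The usual remedy is a stopping boundary that grows with the sample size.

One design choice in SCPO suggests another remedy. Its memory excludes all rollouts after the mandatory prefix, because they would bias the prior and make its mass depend on the data. *Would keeping them make the labels worse?*

At high confidence, keeping them makes the worst-case labels much better, and the data-dependent mass is the reason. Discounting pulls the posterior back from the threshold, so the leader must win again. While the memory is too small to resolve the gap, winning again tends to add more mass than discounting removed. The mass therefore grows to the scale that the unknown gap requires.

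The contributions are:

- We determine the exact worst-case error exponent of the multiway gate with complete memory. The error is of smaller order than the nominal level $1-\gamma$, uniformly over answer distributions.
- We bound the rollout cost. At μ = 1/2, for two nearly tied answers, it is asymptotically less than one ninth of the cost of restarting an optimal fixed-confidence test at equal error.
- We locate a critical confidence for two answers with gap Δ. Above it, labels beat guessing within $O(\log(1/\Delta))$ visits. Below it, they remain coin flips for polynomially many visits.

## 2 RELATED WORK

**Sequential mode estimation.** Aggarwal et al. (2023) apply Dirichlet stopping to self-consistency, and Huang et al. (2026) study informative priors. Shah et al. (2020) give lower bounds for frequentist mode identification, which Anand Jain et al. (2022) attain asymptotically. Cordero-Encinar & Duncan (2025) and Ota et al. (2026) give anytime-valid certificates for language models. These results concern a single test. In that setting, fixed thresholds fail near ties (Anscombe, 1954), and uniform validity costs an iterated logarithm (Farrell, 1964). We study a chain of uncorrected tests linked by memory.

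**Discounted evidence.** Discounting past counts is a form of the power prior (Ibrahim & Chen, 2000). Garivier & Moulines (2011) and Garivier (2013) bound discounted sums under adaptive sampling by a Gaussian-type tail times a logarithmic factor. Wu (2026) shows that bounded radii cannot hold simultaneously at all times. Such inequalities do not exploit the sampling rule, whereas our exponent comes from the way this particular gate regulates its mass. The closest work is SCPO, which analyzes only prefix memory.

**Tools.** We use improper martingale mixtures (Robbins & Siegmund, 1970), including the scale-invariant mixture of Koolen & van Erven (2015). Handling discounting by concavity follows Chernov & Zhdanov (2010). Our exponent is a quasi-potential in the sense of Freidlin & Wentzell (1984). The functions in Section 4.3 come from the classical theory of square-root boundaries (Breiman, 1967).

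## 3 SEQUENTIAL CONSENSUS WITH COMPLETE MEMORY

**Problem Setup.** A prompt has $m\ge2$ answers. Rollouts are independent draws from a law $\boldsymbol p$ with a unique mode, which we call answer 1. Its gap is $\Delta=p_1-\max_{j\ne1}p_j$. The law is fixed over the visits considered, but the initial prior may come from an earlier policy. We write
$$\boldsymbol p_\Delta=\left(\tfrac{1+\Delta}2,\tfrac{1-\Delta}2,0,\dots,0\right).$$

**Adaptive Stopping Rule.** Visit $r$ starts with a positive prior $\boldsymbol\alpha^{(r)}$. After $t$ rollouts with counts $\boldsymbol n^{(r)}(t)$, the posterior parameter is $\boldsymbol\beta=\boldsymbol\alpha^{(r)}+\boldsymbol n^{(r)}(t)$. The winner confidence $q_j(t)$ is the probability that coordinate $j$ is largest under Dirichlet$(\boldsymbol\beta)$. For $\gamma\in(1/2,1)$ and $N_{\min}\ge1$, the gate stops at
$$\tau_r=\inf\{t\ge N_{\min}:\max_jq_j(t)\ge\gamma\}$$
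and returns the maximizer $\widehat L_r$. We use exact scores and no rollout cap. Each visit ends almost surely, by the law of large numbers.

**Cross-Epoch Prior.** For $\mu\in(0,1)$, we compare
$$\text{prefix memory (SCPO):}\quad\boldsymbol\alpha^{(r+1)}=\mu\boldsymbol\alpha^{(r)}+(1-\mu)\boldsymbol n^{(r)}(N_{\min}),\tag{1}$$
$$\text{complete memory:}\quad\boldsymbol\alpha^{(r+1)}=\mu\big(\boldsymbol\alpha^{(r)}+\boldsymbol n^{(r)}(\tau_r)\big).\tag{2}$$
At μ = 1/2, the only change is that $\tau_r$ replaces $N_{\min}$. A *symmetric start* means $\boldsymbol\alpha^{(1)}=\alpha_0\mathbf 1$. For such a start, the worst-case long-run error is
$$\mathcal E(\gamma)=\sup_{\boldsymbol p}\ \limsup_{r\to\infty}\mathbb P(\widehat L_r\ne1).$$

**Notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put
$$\rho=\sqrt\mu,\qquad h=\log(1/\mu),\qquad c=\Phi^{-1}(\gamma),\qquad c_+=\bar\Phi^{-1}\Big(\frac{1-\gamma}{m-1}\Big).$$

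## 4 THEORETICAL ANALYSIS

Section 4.1 records the baseline for prefix memory. Section 4.2 gives the error exponent and cost of complete memory. Section 4.3 determines how much confidence the mechanism needs.

### 4.1 Prefix memory near ties

**Proposition 4.1 (Prefix memory does not resolve near ties).** *Fix $m,\gamma,\mu,N_{\min}$ and a symmetric start. Under (1) and $\boldsymbol p_\Delta$, we have $\mathbb P(\widehat L_r\ne1)\to1/2$ as $r\to\infty$ and $\Delta\to0$, at any relative rate. Hence $\mathcal E(\gamma)\ge1/2$.*

This is the classical failure of a fixed threshold, which a prior of bounded mass cannot repair. All remaining results concern update (2).

### 4.2 Exact error exponent and rollout complexity

For $x'^2>\mu x^2$, define
$$J(x,x')=\frac{\big(x'(1-x')-\mu x(1-x)\big)^2}{x'^2-\mu x^2},\qquad \chi(\mu)=\inf\sum_{k=1}^nJ(x_{k-1},x_k).\tag{3}$$
The infimum is over all $n\ge1$ and all paths with $x_0=1$, $x_1,\dots,x_{n-1}>0$, $x_n<0$ and $x_k^2>\mu x_{k-1}^2$.

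**Theorem 4.2 (Exact worst-case error exponent).** *Fix $m$ and $\mu$. Let $\gamma\to1$, with $N_{\min}/c^2\to\infty$ and $\log N_{\min}=o(c^2)$. For example, take $N_{\min}=\lceil\log^2\frac1{1-\gamma}\rceil$.*

*(i) Uniform Guarantee: For each $\eta>0$ there is $C=C(\eta,m,\mu)$ such that the following holds for all γ sufficiently close to 1. For every $\boldsymbol p$, every $A\ge2$, and every initial prior whose pairwise sums lie in $[1/A,A]$,*
$$\mathbb P(\widehat L_r\ne1)\le(1-\gamma)^{\chi(\mu)-\eta}\qquad\text{for all }r\ge C\log(A/\Delta).$$

*(ii) Matching Lower Bound: With a symmetric start and the law $\boldsymbol p_\Delta$ at $\Delta=1/N_{\min}$,*
$$\liminf_{r\to\infty}\mathbb P(\widehat L_r\ne1)\ge(1-\gamma)^{\chi(\mu)+o(1)}.$$

*In particular, $\mathcal E(\gamma)=(1-\gamma)^{\chi(\mu)+o(1)}$.*

**Proposition 4.3 (Size of the exponent).** *We have $\chi(\mu)\ge1+4\rho\log(3/2)>1$. With $\sigma=(1+\rho)/2$, we also have*
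$$\chi(\mu)\ge\min_{w>0}\Big\{(\sigma+w)^2+4\rho\log\Big(1+\frac{(\sigma+w)^2}{2w}\Big)\Big\}.\tag{4}$$
*Moreover, $4.6<\chi(1/2)<5.2$ and $\liminf_{\mu\to1}\chi(\mu)>6.9$.*

*Remark 4.4.* For two answers, $x^2$ in (3) is the memory mass in units of $c^2/\Delta^2$, and $x<0$ means a wrong label. At μ = 1/2, jumping directly from $x=1$ to a wrong label costs more than 7. It is cheaper to drain the memory first, through several short visits that favor the *correct* answer unusually strongly.

**Proposition 4.5 (Rollout cost).** *Let $M_r=\|\boldsymbol\beta\|_1$ at the end of visit $r$, and let $a_r=\mu^{r-1}\|\boldsymbol\alpha^{(1)}\|_1$. For all parameter values,*
$$\mathbb EM_r\le\frac{(c_++\sqrt2)^2}{\Delta^2}+\frac2\Delta\Big(\frac{N_{\min}}{1-\mu}+3a_r\Big),\tag{5}$$
$$\limsup_{R\to\infty}\frac1R\sum_{r\le R}\mathbb E\tau_r\le(1-\mu)\frac{(c_++\sqrt2)^2}{\Delta^2}+\frac{2N_{\min}}\Delta.$$

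*Remark 4.6.* For two answers, a test with error at most δ at every gap needs at least $(2-o(1))\Delta^{-2}\log(1/\delta)$ expected samples as $\Delta,\delta\to0$ (Shah et al., 2020). Let $\Delta\to0$ and then $\delta\to0$. Complete memory attains long-run error δ with at most a fraction $(1-\mu)/\chi(\mu)+o(1)$ of this cost per visit. The fraction is below 1/9 at μ = 1/2. This does not contradict the lower bound, because the guarantee reuses evidence and requires a gap-dependent burn-in.

### 4.3 A critical confidence

Define
$$G(z)=\int_0^z\frac{2\Phi(x)-1}{\varphi(x)}dx=\sum_{k\ge1}\frac{z^{2k}}{k(2k-1)!!},\qquad H(z)=\int_0^z\frac{dx}{\varphi(x)},$$
and put $D(z)=G(z)-G(\rho z)$ and $K(z)=H(z)-H(\rho z)$. The series shows that $D$ is even and increases from 0 to ∞ on $[0,\infty)$. Define $c_\star>0$ and $\gamma_\star$ by
$$D(c_\star)=h,\qquad\gamma_\star(\mu)=\Phi(c_\star).$$

**Theorem 4.7 (Critical confidence).** *Take two answers and a symmetric start. The constants below do not depend on Δ or R.*

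*(i) Above the Threshold: If $\gamma>\gamma_\star(\mu)$ and $N_{\min}$ is sufficiently large in terms of γ and μ, there are $\kappa<1/2$ and $C$ such that, for all Δ and R,*
$$\frac1R\sum_{r\le R}\mathbb P(\widehat L_r\ne1)\le\kappa+\frac{C\log(2/\Delta)}R.$$

*(ii) Below the Threshold: If $\gamma<\gamma_\star(\mu)$, then for every $N_{\min}$ there is $\eta>0$ such that*
$$\max_{r\le\Delta^{-\eta}}\big|\mathbb P(\widehat L_r\ne1)-\tfrac12\big|\longrightarrow0\qquad\text{as }\Delta\to0.$$

*Remark 4.8.* Numerically, $\gamma_\star(1/2)\approx0.848$. Since $1-\mu^k<kh$, we have $D(z)<hzG'(z)/2$ for $z>0$, which gives $\gamma_\star(\mu)>0.809$ for every μ. SCPO's default threshold of 0.6 is therefore below the critical value at every discount factor.

## 5 LIMITATIONS AND CONCLUSION

Keeping the adaptively stopped rollouts lowers the worst-case long-run error of the consensus gate from at least 1/2 to $(1-\gamma)^{\chi(\mu)+o(1)}$, with the stopping rule unchanged.

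The exponent is asymptotic, and we bracket it without finding a closed form. We do not predict accuracy at SCPO's cap of 64 rollouts, and we report no experiments. Theorem 4.2 covers recovery after a policy change, but not continual drift. Theorem 4.7 concerns two answers, and it leaves open the critical case and subcritical horizons beyond $\Delta^{-\eta}$. All errors are measured against the policy's mode, which need not be the true answer.

## REFERENCES

- Aggarwal, Madaan, Yang, and Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. *EMNLP*, 2023.
- Anand Jain et al. PAC mode estimation using PPR martingale confidence sequences. *AISTATS*, 2022.
- Anonymous. Sequential consensus policy optimization for test-time reinforcement learning. Submitted to *ICLR*, 2027.
- Anscombe. Fixed-sample-size analysis of sequential observations. *Biometrics*, 1954.
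- Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.
- Chernov and Zhdanov. Prediction with expert advice under discounted loss. *ALT*, 2010.
- Cordero-Encinar and Duncan. Certified self-consistency. arXiv:2510.17472, 2025.
- Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- Freidlin and Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- Garivier. Informational confidence bounds for self-normalized averages and applications. arXiv:1309.3376, 2013.
- Garivier and Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- Huang, Ma, and Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. *ICML*, 2026.
- Ibrahim and Chen. Power prior distributions for regression models. *Statistical Science*, 2000.
- Koolen and van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
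- Lévy. Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Math.*, 1931.
- Ota, Iwase, Ichihara, Komiyama, and Imaizumi. CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873, 2026.
- Robbins and Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 1970.
- Shah, Choudhury, Karamchandani, and Gopalan. Sequential mode estimation with oracle queries. *AAAI*, 2020.
- Wu. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. arXiv:2608.19643, 2026.
- Zuo et al. TTRL: Test-time reinforcement learning. *NeurIPS*, 2025.

The proofs are arranged as follows:

- Appendix A relates the gate to standardized leads and proves Propositions 4.1 and 4.5.
- Appendix B studies the variational problem and proves Proposition 4.3.
- Appendix C proves Theorem 4.2.
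- Appendix D proves Theorem 4.7.

## A THE GATE AND ITS COST

### A.1 Two-sided Dirichlet separation

**Lemma A.1 (Beta tails).** *Let $a\ge b>0$, $d=a-b$, $s=a+b$ and $z=d/\sqrt s$. Then*
$$\bar\Phi(z)e^{-\omega(z,s)}\le\mathbb P\big(\mathrm{Beta}(a,b)\le\tfrac12\big)\le\bar\Phi(z),\qquad\omega(z,s)=\frac{z^4+6z^2+4}{12(s-z^2)}.$$

*Proof.* Half the log-odds of the beta variable has density
$$\frac{e^{dx-sx^2/2}\,w(x)}{2^{s-1}\mathrm B(a,b)},\qquad w(x)=e^{sx^2/2}(\cosh x)^{-s}.$$
The function $w$ is even, at least one, and increasing on $(0,\infty)$. Let π be the probability in the lemma, and let $\nu(dx)=e^{dx-sx^2/2}dx$ on $(0,\infty)$. Chebyshev's association inequality gives
$$\frac\pi{1-\pi}=\frac{\int e^{-2dx}w\,d\nu}{\int w\,d\nu}\le\frac{\int e^{-2dx}d\nu}{\int d\nu}=\frac{\bar\Phi(z)}{\Phi(z)}.$$
This is the upper bound.

For the lower bound, $w\ge1$ gives $2^{s-1}\mathrm B(a,b)\,\pi\ge e^{z^2/2}\bar\Phi(z)/(\varphi(0)\sqrt s)$. With $v=d/s$, Stirling's bounds give
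$$2^{s-1}\mathrm B(a,b)\le\frac{(1-v^2)^{-1/2}}{\varphi(0)\sqrt s}\exp\Big\{s\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}+\frac1{3(s-z^2)}\Big\}.$$
The first term in the exponent is at most $z^2/2+z^4/(12(s-z^2))$. Also, $-\frac12\log(1-v^2)\le z^2/(2(s-z^2))$. Dividing proves the claim. □

Write $z_{ij}=(\beta_i-\beta_j)/\sqrt{\beta_i+\beta_j}$. The upper bound and a union bound give
$$z_{ij}\ge c_+\text{ for all }j\ne i\quad\Longrightarrow\quad q_i\ge\gamma.\tag{6}$$

Conversely, an accepted answer $i$ has the largest parameter, since $\gamma>1/2$. Hence $\beta_i+\beta_j\ge s_0:=N_{\min}/(m-1)$ for all $j\ne i$. For sufficiently large $N_{\min}$, let $c_-\in(0,\sqrt{s_0})$ solve $\bar\Phi(c_-)e^{-\omega(c_-,s_0)}=1-\gamma$. As ω increases in $z$ and decreases in $s$,
$$i\text{ is accepted}\quad\Longrightarrow\quad z_{ij}\ge c_-\text{ for all }j\ne i.\tag{7}$$

For fixed γ, we have $c_-\to c$ as $N_{\min}\to\infty$. In the regime of Theorem 4.2, $\omega(c,s_0)=o(c^2)$, so
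$$c_-^2\sim c_+^2\sim c^2\sim2\log\tfrac1{1-\gamma}.\tag{8}$$

### A.2 Prefix memory

*Proof of Proposition 4.1.* Along any sequence with $r\to\infty$ and $\Delta\to0$, unrolling (1) shows that the prior converges in law to $(X,N_{\min}-X,0,\dots,0)$. Here $X=(1-\mu)\sum_{k\ge0}\mu^kB_k$, with independent $B_k\sim\mathrm{Bin}(N_{\min},1/2)$. The current answers converge to an independent fair-coin stream.

A convergent series of independent discrete variables has no atoms if the product of their largest atom probabilities is zero (Lévy, 1931). Thus $X$ has no atoms. For given counts, the limiting confidence $q_1=1-q_2$ is continuous and strictly increasing in $X$. Almost surely, therefore, no check has confidence exactly γ.

The limiting visit ends by Lemma A.1 and the law of the iterated logarithm. Its label is consequently an almost surely continuous function of the prior and the stream. By symmetry, that label is uniform on $\{1,2\}$. □

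### A.3 Memory mass

*Proof of Proposition 4.5.* First impose a finite rollout cap. Put $B_0=N_{\min}/(1-\mu)$, $M=\|\boldsymbol\beta\|_1$ and $\Lambda=\min_{j\ne1}(\beta_1-\beta_j)$.

**Bound the lead from above.** Throughout visit $r$,
$$\Lambda\le c_+\sqrt M+B_0+a_r.\tag{9}$$
Indeed, by induction this holds at the start of the visit with $\mu B_0$ in place of $B_0$. The mandatory draws add at most $N_{\min}=(1-\mu)B_0$. By (6), a further draw occurs only if $\Lambda<c_+\sqrt M$, and it adds at most one.

**Bound the lead from below.** Write $\boldsymbol\beta=\mu^{r-1}\boldsymbol\alpha^{(1)}+(M-a_r)\boldsymbol p+\boldsymbol\xi$. Then
$$\Lambda\ge\Delta M-2a_r-\sqrt2\|\boldsymbol\xi\|_2.$$
Within a visit, $\|\boldsymbol\xi\|_2^2-M$ is a supermartingale. Discounting replaces it by at most μ times its value. Hence $\mathbb E\|\boldsymbol\xi\|_2^2\le\mathbb EM_r$ at the end of visit $r$.

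**Combine the bounds.** For $x=\mathbb EM_r$, we obtain
$$\Delta x\le(c_++\sqrt2)\sqrt x+B_0+3a_r.$$
The inequality $u\sqrt x\le(u^2+x)/2$ now gives (5), for every cap. Fatou's lemma removes the cap. The second claim follows from $\tau_r=M_r-\mu M_{r-1}$ for $r\ge2$. □

## B THE VARIATIONAL PROBLEM

For $v\ge0$, put
$$I(u,v)=\sup_{\lambda\in\mathbb R}\{2\lambda(u-v)-\lambda^2v\}.\tag{10}$$
Thus $I(u,v)=(u-v)^2/v$ for $v>0$, and $I(u,0)=\infty$ for $u\ne0$. The function $I$ is positively homogeneous and subadditive. The *cost* of a sequence $P_k=(S_k,T_k)$ with $T_k\ge\mu T_{k-1}$ is $\sum_kI(P_k-\mu P_{k-1})$. When $P_k=(x_k,x_k^2)$, this is the sum in (3).

A third answer can prolong a visit after a given pair has separated. The next lemma shows that this cannot make an error cheaper.

**Lemma B.1 (Overshooting does not help).** *If $P_0=(1,1)$, $S_k\ge\sqrt{T_k}$ for $k<n$, and $S_n\le-\sqrt{T_n}$, then the cost is at least χ.*

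*Proof.* Assume the cost is finite. We move $P_1,\dots,P_n$ onto the parabola $T=S^2$, in order.

If $P_{k-1}$ is on the parabola, then $\mu P_{k-1}$ satisfies $S^2<T$. Let $w=P_k-\mu P_{k-1}$. By continuity, there is $t\in(0,1]$ such that $\mu P_{k-1}+tw$ lies on the parabola and its first coordinate has the sign of $S_k$. Replace $P_k$ by this point.

The cost of step $k$ falls by $(1-t)I(w)$. The next increment, if there is one, gains $\mu(1-t)w$, so its cost rises by at most $\mu(1-t)I(w)$. The total does not increase. The final increments are nonzero and have finite cost, so their second coordinates are positive. The resulting path is admissible in (3). □

*Proof of Proposition 4.3.* Put $V(x)=x-1-\log x$ for $0<x\le1$, and $V(x)=0$ for $x>1$.

**Bound the positive steps.** We claim that $J(x,x')\ge4\rho(V(x')-V(x))$ for $x,x'>0$. Only $x'<\min(x,1)$ needs proof. If $x>1$, then $J(x,x')\ge J(1,x')$, so assume $x\le1$.

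Write $x=ge^t$ and $x'=ge^{-t}$, where $g\le1$ and $t>0$. Admissibility means that $b=h/2-2t>0$. Since $\sinh(b+t)\ge\sinh b+\sinh t$,
$$J(x,x')=2\rho\frac{(\sinh(b+t)-g\sinh b)^2}{\sinh b}\ge2\rho\frac{((1-g)\sinh b+\sinh t)^2}{\sinh b}\ge8\rho(1-g)\sinh t.$$
The claim follows from $V(x')-V(x)=2t-2g\sinh t\le2(1-g)\sinh t$. By telescoping, reaching $x=x_{n-1}$ costs at least $4\rho V(x)$.

**Bound the last step.** Write $x_n=-(\rho x+w)$ with $w>0$. Put $v=w(w+2\rho x)$ and $u=|x_n|+\mu x$, so that the last step costs $(u+v)^2/v$. We have $u^2\ge v$, $u\ge\rho x$ and $u\ge\sigma(w+2\rho x)$. The step therefore costs at least each of
$$1+2\rho x\qquad\text{and}\qquad(\sigma+w)^2+4\rho x\frac{(\sigma+w)^2}{2w}.$$
Both general bounds now follow from $\min_{x>0}\{V(x)+bx\}=\log(1+b)$ for $b>0$.

**Evaluate.** The expression in (4) is convex in $\log w$. Its minimum is about 4.620 at μ = 1/2, near $w=0.34$, and about 6.912 at μ = 1, near $w=0.41$. At μ = 1/2, the path
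$$(1,\ 0.9,\ 0.76,\ 0.62,\ 0.5,\ 0.4,\ -0.62)$$
costs less than 5.19. □

## C THE ERROR EXPONENT

### C.1 Noise control uniform in the gap

For $j\ne1$, define
$$d_j=\beta_1-\beta_j,\qquad s_j=\beta_1+\beta_j,\qquad\theta_j=\frac{p_1-p_j}{p_1+p_j},\qquad Z_j=\frac{d_j-\theta_js_j}{\sqrt{s_j}}.$$
By (7), acceptance of $j$ implies $Z_j\le-c_-$.

Given that a draw belongs to $\{1,j\}$, it changes $d_j$ by ±1 with mean $\theta_j$. By Hoeffding's lemma, for every real λ,
$$E_j(\lambda)=\exp\{\lambda(d_j-\theta_js_j)-\lambda^2s_j/2\}\tag{11}$$
is a nonnegative supermartingale within each visit. Discounting raises it to the power μ.

Let $Q=(m-1)^{-1}\sum_{j\ne1}Z_j^2$, and let $Q_k$ be its value at the end of visit $k$.

**Lemma C.1 (A window of visits).** *In the setting of Theorem 4.2(i), there is $C_0=C_0(m,\mu)$ such that, for each fixed $L$ and all $r\ge L+C_0\log(A/\Delta)$,*
$$\mathbb E\exp\Big\{\frac{1-\mu}4\sum_{k=r-L+1}^rQ_k\Big\}\le e^{o(c^2)}.$$
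*The bound is uniform in $\boldsymbol p$, $A$, the initial prior and $r$.*

*Proof.* Constants $C$ depend only on $m$ and μ. Within visits,
$$Y_j=\frac1{\sqrt{2\pi}}\int_{\mathbb R}E_j(\lambda)\,d\lambda=s_j^{-1/2}e^{Z_j^2/2}$$
is a supermartingale. So is the geometric mean $Y$ of the $Y_j$, by Hölder's inequality. Discounting multiplies $Y$ by
$$\rho^{-1}e^{-(1-\mu)Q/2}.\tag{12}$$
Let $y_r$ be the expectation of $Y$ at the start of visit $r$.

**Forget the initial prior.** By optional stopping and Jensen's inequality, the expectation of $E_j(\lambda)$ at the start of visit $k+1$ is at most its initial value raised to $\mu^k$. Integrating in λ gives
$$\mathbb EY_j\le(\mu^ks_j)^{-1/2}e^{\mu^kZ_j^2/2},$$
with initial values on the right. Initially, $s_j\ge1/A$ and $Z_j^2\le4s_j\le4A$. Since the geometric mean is at most the arithmetic mean, $y_{k+1}\le CA$ for $k=\lceil h^{-1}\log A\rceil$.

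**Reach the scale of the gap.** The factor (12) is at most 1/2 unless $Q<(h+2\log2)/(1-\mu)$. In that case, for γ near 1, every $|Z_j|\le c_-/2$. The label is then 1, and (7) gives $\theta_j\sqrt{s_j}\ge c_-/2$ for all $j$.

The runner-up has $\theta_j\le m\Delta$, so $\beta_1\ge s_j/2\ge c_-^2/(8m^2\Delta^2)$. Every pair mass is at least $\beta_1$, so the discounted value of $Y$ is at most $C\Delta$. Combining the two cases,
$$y_{r+1}\le y_r/2+C\Delta.$$
Hence $y_r\le C\Delta$ for $r\ge C_0\log(A/\Delta)$. We take $C_0$ large enough that also $a_r\le m$ for these $r$.

**Telescope over the window.** Let Σ be the sum of the $Q_k$ in the lemma. Optional stopping, (12) and $s_j\le M_r$ give
$$\mathbb E\big[M_r^{-1/2}e^{(1-\mu)\Sigma/2}\big]\le\rho^{-L}y_{r-L+1}\le C\rho^{-L}\Delta.$$
By Cauchy–Schwarz and (5),
$$\big(\mathbb Ee^{(1-\mu)\Sigma/4}\big)^2\le C\rho^{-L}\Delta\sqrt{\mathbb EM_r}\le C\rho^{-L}\big(c_++\sqrt{N_{\min}}\big)=e^{o(c^2)}.\qquad\square$$

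### C.2 The upper bound

For a rival $j$, use the scaled coordinates
$$S=\theta_jd_j/c_-^2,\qquad T=\theta_j^2s_j/c_-^2,\qquad\text{so that}\quad Z_j=c_-(S-T)/\sqrt T.$$
Acceptance of 1 implies $S\ge\sqrt T$, and acceptance of $j$ implies $S\le-\sqrt T$. If a visit adds $(u,v)$ to $(S,T)$, then (11) at $\lambda\theta_j$ gives
$$\mathbb E\Big[\exp\big\{\tfrac12c_-^2\big(2\lambda(u-v)-\lambda^2v\big)\big\}\Bigm|\text{pre-visit history}\Big]\le1.\tag{13}$$

*Proof of Theorem 4.2(i).* Choose $B$ with $(1-\mu)B^2/(4(m-1))>\chi$. Choose $\varepsilon\in(0,1-\rho)$ so small that
$$\frac{\varepsilon^2}{1-\mu/(1-\varepsilon)^2}<\frac\eta4,$$
and fix an integer $L>B^2/\varepsilon^2$.

**Find a quiet visit.** By Lemma C.1 and Markov's inequality, except with probability at most $e^{-\chi c_-^2}$, the sum of all $Z_j^2$ at the ends of visits $r-L+1,\dots,r$ is at most $B^2c_-^2$.

On this event, some visit in the window has $|Z_j|\le\varepsilon c_-$ for every $j$, so its label is correct. If visit $r$ is wrong, consider the first wrong visit after this quiet one, and let $j$ be its label. The scaled states of rival $j$ between those two visits form a path $(S_k,T_k)_{k=0}^n$, with $1\le n\le L$, satisfying
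$$\begin{gathered}T_0\ge(1-\varepsilon)^2,\qquad|S_0-T_0|\le\varepsilon\sqrt{T_0},\\ T_k\ge\mu T_{k-1},\qquad|S_k-T_k|\le B\sqrt{T_k},\\ S_k\ge\sqrt{T_k}\quad(k<n),\qquad S_n\le-\sqrt{T_n}.\end{gathered}\tag{14}$$
The first condition follows from the second and $S_0\ge\sqrt{T_0}>0$.

**Bound its cost.** Prepending $(1,1)$ adds cost $(S_0-T_0)^2/(T_0-\mu)<\eta/4$. By Lemma B.1, every path satisfying (14) therefore costs at least $\chi-\eta/4$.

**Cover the paths.** Conditions (14) force $T_n\le B^2$, and hence $T_k\le\mu^{-L}B^2$. For each $n$, the increment sequences $(u_k,v_k)_{k\le n}$ of these paths thus form a compact set, independent of γ and $\boldsymbol p$. By (10), this set is covered by open half-spaces
$$\sum_{k\le n}\big(2\lambda_k(u_k-v_k)-\lambda_k^2v_k\big)>\chi-\eta/2.$$
Take a finite subcover. By (13) and Markov's inequality, each of its half-spaces has probability at most $e^{-c_-^2(\chi-\eta/2)/2}$. A union bound over the subcover, $n$, $j$ and the starting visit costs a constant factor. Equation (8) completes the proof. □

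### C.3 The lower bound

*Proof of Theorem 4.2(ii).* Use the scaled coordinates of rival 2, for which $\theta_2=\Delta$. The parameters of the other answers never exceed $\min(\beta_1,\beta_2)$. By (6) and (7), the gate continues while $|S|<\sqrt T$, and it stops at any check with $|S|\ge(c_+/c_-)\sqrt T$. The mandatory draws move $(S,T)$ by $o(1)$.

**Start near $(1,1)$.** Fix a small $\varepsilon>0$. By Lemma C.1, for all sufficiently large $r$, visit $r$ ends with $|S-T|\le\varepsilon\sqrt T$ with probability $1-o(1)$. Its label is then correct, and (9) gives
$$\sqrt T\le S\le(1+o(1))\sqrt T+o(1).$$
The state is therefore within $O(\varepsilon)+o(1)$ of $(1,1)$.

**Tilt the next visits.** Fix an admissible path in (3), with cost $\mathcal J$. Put $u_k=x_k-\mu x_{k-1}$ and $v_k=x_k^2-\mu x_{k-1}^2$. Under a new law $\mathbb Q$, let the draws in visit $r+k$ have signed gap $\Delta u_k/v_k$.

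One unit of $T$ takes $c_-^2/\Delta^2$ draws. Under $\mathbb Q$, the log-likelihood ratio of one draw has mean $\frac12\Delta^2(u_k/v_k-1)^2+O(\Delta^3)$ and variance $O(\Delta^2)$. Kolmogorov's maximal inequality gives two statements, uniformly on bounded ranges of $T$ and up to errors that vanish in $\mathbb Q$-probability:

- $S$ changes at rate $u_k/v_k$ per unit of $T$.
- $c_-^{-2}\log(d\mathbb Q/d\mathbb P)$ changes at rate $\frac12(u_k/v_k-1)^2$ per unit of $T$.

The segment from $\mu(x_{k-1},x_{k-1}^2)$ to $(x_k,x_k^2)$ lies in the open convex region $S^2<T$ until its endpoint, where its line crosses the boundary transversally. The exit point is therefore continuous under small perturbations of the start, the trajectory and the boundary.

**Change measure.** Fix $\eta>0$ and take ε small enough. By induction over the $n$ visits, with $\mathbb Q$-probability $1-o(1)$, visit $r+n$ accepts answer 2 and
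$$\log\frac{d\mathbb Q}{d\mathbb P}\le\tfrac12c_-^2(\mathcal J+\eta).$$
Thus $\mathbb P(\widehat L_{r+n}=2)\ge(1-o(1))e^{-c_-^2(\mathcal J+\eta)/2}$ for all sufficiently large $r$. Apply (8), take the infimum over paths, and let $\eta\to0$. □

## D THE CRITICAL CONFIDENCE

Here $m=2$, so $c_+=c$ and $\theta_2=\Delta$. We drop the rival's index. Note that $G''-zG'=2$.

### D.1 Above the threshold

**Lemma D.1 (A monotone ratio).** *The function $D'/K'$ is odd and strictly increasing, with range $(-1,1)$.*

*Proof.* Put $t=\rho e^{-(1-\mu)z^2/2}$ and $F=2\Phi-1$. Then
$$K'=\frac{1-t}{\varphi(z)}>0,\qquad\frac{D'}{K'}=\frac{F(z)-tF(\rho z)}{1-t}.$$
This ratio is odd and tends to 1 at $+\infty$. Its derivative is $2(1-\mu)t/(1-t)^2$ times
$$\frac{\varphi(\rho z)}\rho-\varphi(z)-z\int_{\rho z}^z\varphi(x)\,dx.$$
For $z\ge0$, the last term is at most $\rho^{-1}\int_{\rho z}^zx\varphi(x)\,dx=(\varphi(\rho z)-\varphi(z))/\rho$. The displayed expression is therefore at least $(\rho^{-1}-1)\varphi(z)>0$. □

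*Proof of Theorem 4.7(i).* Take $N_{\min}$ large enough that $c_->c_\star$, and put
$$a=\frac{D'(c_-)}{K'(c_-)}\in(0,1),\qquad\kappa=\frac12-\frac{D(c_-)-h}{2aK(c_-)}<\frac12.$$
By Lemma D.1, $D+aK$ has its minimum at $-c_-$ and increases thereafter. Since $D$ is even and $K$ is odd,
$$D(w)+aK(w)-h\ge2aK(c_-)\big(\mathbf 1\{w\ge c_-\}-\kappa\big)\qquad\text{for all }w.\tag{15}$$

**Build a potential.** Let $W=-Z$ and $g=G+aH$. The function $g$ is bounded below, because $g'=(2\Phi-1+a)/\varphi$ changes sign once, from negative to positive. We have
$$U:=g(W)-\log s=\int_{\mathbb R}\big(E(-\lambda)-e^{-\lambda^2/2}\big)\frac{1+a\operatorname{sgn}\lambda}{|\lambda|}\,d\lambda.$$
To check this, note that at $W=0$ the right side is $-\log s$ by Frullani's integral, and its derivative in $W$ is $g'(W)$. The weight is positive, so $U$ is a supermartingale within visits.

**Sum the decreases.** Impose a finite cap, so that optional stopping applies. Discounting decreases $U$ by $D(W)+aK(W)-h$. Summing (15) gives
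$$2aK(c_-)\sum_{r\le R}\big(\mathbb P(W_r\ge c_-)-\kappa\big)\le U_{\rm initial}-\min g+\mathbb E\log M_R.$$
By Jensen's inequality and (5), the right side is at most $C\log(2/\Delta)$, uniformly in the cap. Let the cap tend to infinity. A wrong label implies $W_r\ge c_-$, which proves the claim. □

### D.2 Below the threshold

*Proof of Theorem 4.7(ii).* First run the gate on fair coins, and write $z=d/\sqrt s$. The induction for (9), applied to both answers from the symmetric start, gives $|z|\le c+B_0/\sqrt s$ at all times.

**Build a potential that grows with the mass.** Since $D(c)<h$, we can choose $\delta>0$ with $(1+\delta)D(c)<h$. Put
$$\Psi=\log s-(1+\delta)G(z).$$
Discounting changes Ψ by $(1+\delta)D(z)-h$, which is negative for sufficiently large $s$.

A draw changes $z$ by $\pm s^{-1/2}-z/(2s)+O(s^{-3/2})$. By Taylor's formula and $G''-zG'=2$, it changes Ψ by $O(s^{-1/2})$, with conditional mean $-\delta/s+O(s^{-3/2})$. For $\varepsilon\in(0,1]$, the draw therefore multiplies $e^{\varepsilon\Psi}$ by a factor with conditional mean
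$$1-\varepsilon\delta/s+O(\varepsilon s^{-3/2})+O(\varepsilon^2/s).$$
Choose ε small and $s_1>\max(1,2\alpha_0)$ large. Then $e^{\varepsilon\Psi}$ is a supermartingale, across both draws and discounts, as long as $s\ge s_1$.

**Bound the excursions.** An excursion of $s$ above $s_1$ starts at $s<s_1+1$, and $G(z)$ is bounded throughout it. By Ville's inequality, it reaches mass $1/\Delta$ with probability $O(\Delta^\varepsilon)$. At most one excursion starts in each visit.

Take $\eta=\varepsilon/2$. With probability $1-O(\Delta^{\varepsilon/2})$, the mass stays below $1/\Delta$ throughout the first $\Delta^{-\eta}$ visits. These visits then use at most $\Delta^{-3/2}$ draws in total.

**Compare the two streams.** By Pinsker's inequality, the first $\Delta^{-3/2}$ draws under gap Δ and under fair coins are within total variation distance $O(\Delta^{1/4})$. Under fair coins, every label is uniform by symmetry. Hence
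$$\max_{r\le\Delta^{-\eta}}\big|\mathbb P(\widehat L_r\ne1)-\tfrac12\big|=O\big(\Delta^{\varepsilon/2}+\Delta^{1/4}\big).\qquad\square$$
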